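# BLACKWELL OPTIMALITY WITH DIVERGENT LAURENT EXPANSIONS: SHARP RECURRENCE RATES FOR ONE-DIMENSIONAL, REVERSIBLE AND SECTORIAL CHAINS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Markov potential theory enters Markov decision processes (MDP) through the expansion of the discounted reward at small interest rates. The coefficients are the gain and the iterated potentials of the reward, and a policy is improved by comparing them lexicographically. With finitely many states and actions, this leads to a policy which is optimal for all small interest rates (Blackwell [1], Veinott [16]). For denumerable states, Yasuda [17] defined the potential as a Cesàro sum and treated the improvement of each finite order by a truncated expansion. Hordijk and Sladký [8] studied the criteria of finite order under Lyapunov conditions. There remains the question whether all orders together decide which of two policies is better.

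The general existence theorems for Blackwell optimal policies known to us rest on a convergent Laurent series. See Dekker and Hordijk [4], [5], Dekker, Hordijk and Spieksma [6], Lasserre [12], and Hordijk and Yushkevich [9]. Their hypotheses are spectral, or are forms of geometric recurrence. Some allow several recurrent classes, which we shall not do. But the series already diverges for a simple queue whose drift tends slowly to zero (section 4.1).

In this paper we determine how much recurrence is needed in four classes of MDP. Suppose that the action sets are compact, the data are continuous, and every stationary policy is irreducible. Suppose that the time to reach a fixed state has tail $O(\exp(-cn^\gamma))$, uniformly over policies. The rewards may be bounded, or may satisfy the second moment condition (3.1). We prove that the lexicographic improvement of infinite order is valid, and that a stationary policy is Blackwell optimal among all policies in the sense of [4], in the following cases.

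1. **One-dimensional case** (integer states, bounded jumps, uniformly connected neighbours): $\gamma\ge 1/3$.
2. **Reversible case:** $\gamma\ge1/3$.
3. **Sectorial case**, with angle $\theta<\pi/2$: $\gamma\ge\pi/(3\pi-2\theta)$.
4. **Short cycle case** (no simple directed cycle longer than $\ell$): $\gamma\ge \ell/(2\ell+2)$.

Each bound is exact. Below it, the class contains a model with bounded rewards and one binary choice which has no Blackwell optimal policy. In cases (1) and (2) we obtain the exact criterion for a general regular tail $\exp(-c\omega(n))$, namely

$$\int_0^\infty\omega'(t)^{3/2}\,dt=\infty .$$

As an application, a controlled queue with bounded jumps, neighbour transitions bounded below, polynomial rewards and drift at most $-c/\sqrt x$ has a Blackwell optimal policy.

If one uses only the decay of the coefficients of a power series, the relevant uniqueness theorem is that of Carleson [3], which requires $\gamma\ge1/2$. All our thresholds are smaller. To reach them we estimate the iterated potentials in a Hilbert space and continue the discounted reward beyond the unit disc of discount factors. In case (1) the main step is inequality (2.8), which shows that a one-dimensional chain is almost reversible at low frequencies. Section 2 contains the potential theory, section 3 the policy improvement, and section 4 the four cases.

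## 2. Potential theory

Let $P$ be an irreducible positive recurrent Markov matrix on a denumerable set $S$, with invariant probability $(\pi_x)$. Fix $0\in S$ and put $\tau=\min\{t\ge1:X_t=0\}$. Let

$$Q(x,y)=\pi_xP(x,y),\qquad \hat P(x,y)=Q(y,x)/\pi_x,\qquad L=I-P,\qquad \hat L=I-\hat P .$$

We work in the complex space $L^2(\pi)$, with $\langle v,w\rangle=\sum\pi_xv(x)\overline{w(x)}$. There $P$ is a contraction and $\hat P$ is its adjoint. The indicator of a state $x$ is $1_x$. The letters $C,c$ denote positive constants which may change from line to line.

**DEFINITION 1.** A *rate* is a concave $C^1$ function $\omega$ on $[0,\infty)$ such that $\omega(0)=0$, $0<\omega'\le1$, $\omega'(t)\to0$, and $t\omega'(t)$ is nondecreasing and unbounded. We put

$$\varphi(y)=\sup_{t\ge0}\{\omega(t)-t/y\}\quad(y>0),\qquad M_N=\sup_{y\ge1}y^Ne^{-\varphi(y)} .$$

The main example is $\omega_\gamma(t)=(1+t)^\gamma-1$ with $0<\gamma<1$. Every rate satisfies $\omega(t)/\log t\to\infty$.

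The function $\varphi$ is finite and nondecreasing, and $\varphi(1)=0$. Since $\varphi(y)=\sup_{v\ge0}\{\omega(vy)-v\}$, it is convex in $\log y$, and $\varphi(y)/\log y\to\infty$. Hence $M_N<\infty$, $M_0=1$ and $M_kM_l\le M_{k+l}$. For large $y$, taking for $N$ the integer part of a slope of $\varphi$ with respect to $\log y$ gives

$$\inf_{N\ge1}M_Ny^{-N}\le ye^{-\varphi(y)}. \tag{2.1}$$

Finally $\varphi(y)=\int_0^\infty(\omega'(t)-1/y)^+dt$, so for $\delta>0$

$$\int_0^\infty\frac{\varphi(y)}{y^{1+\delta}}\,dy=\frac1{\delta(1+\delta)}\int_0^\infty\omega'(t)^{1+\delta}\,dt. \tag{2.2}$$

**THEOREM 1.** *Suppose that $\mathbb P_0(\tau>n)\le Ce^{-3\omega(n)}$. Then there are real functions $h_N\in L^2(\pi)$ and a constant $A$ such that $\|h_N\|\le A^NM_N$ and*

$$h_0=1,\qquad \hat Lh_1=1_0/\pi_0-1,\qquad \hat Lh_{N+1}=-h_N\quad(N\ge1). \tag{2.3}$$

*If $v\in L^2(\pi)$, $s\in\mathbb C\setminus\{0\}$ and $r=(s+L)v$, then for $N\ge1$*

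$$v(0)=\sum_{k=0}^Ns^{k-1}\langle r,h_k\rangle-s^N\langle v,h_N\rangle . \tag{2.4}$$

**PROOF.** Let $T=\min\{t\ge0:X_t=0\}$. For $s>0$ put $\psi^s(x)=\hat{\mathbb E}_x(1+s)^{-T}$, where the hat refers to $\hat P$. The function $(s+\hat L)\psi^s$ vanishes off $0$ and has mean $s\pi(\psi^s)$. Thus $h^s=\psi^s/\pi(\psi^s)$ satisfies

$$(s+\hat L)h^s=s\,1_0/\pi_0. \tag{2.5}$$

By time reversal, $\hat{\mathbb P}_\pi(T=n)=\pi_0\mathbb P_0(\tau>n)$. Hence $\hat{\mathbb E}_\pi e^{2\omega(T)}<\infty$.

The number $|\binom{-n}{N}|$ is the coefficient of $z^N$ in $(1-z)^{-n}$. Take $y=1/\omega'(n)\ge1$ and $z=1/(2y)$. Since $\varphi(y)=\omega(n)-n/y$,

$$\left|\binom{-n}{N}\right|\le(2y)^Ne^{n/y}\le2^NM_Ne^{\omega(n)} .$$

By Taylor's formula, $\psi^s$ has an asymptotic expansion $\sum\psi_Ns^N$ in $L^2(\pi)$ as $s\downarrow0$, with $\psi_0=1$ and $\|\psi_N\|\le C2^NM_N$. So $h^s$ has an expansion $\sum h_Ns^N$, where

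$$h_N=\psi_N-\sum_{k=1}^N\pi(\psi_k)h_{N-k}.$$

As $M_kM_{N-k}\le M_N$, induction gives $\|h_N\|\le A^NM_N$ for a sufficiently large $A$. Comparing coefficients in (2.5) gives (2.3). Substituting $\langle r,h_k\rangle=s\langle v,h_k\rangle+\langle v,\hat Lh_k\rangle$ gives (2.4). ∎

Up to sign, the $h_N$ with $N\ge1$ are the iterated potentials of $1_0/\pi_0$ for $\hat P$, in the sense of [17].

**DEFINITION 2.** Let $1/2\le\delta<1$. The matrix $P$ is *of type $\delta$* if there are $\kappa\ge1$ and $c,m>0$ such that

$$\|(s+L)v\|\ge c|\zeta|^{-m}\|v\|\qquad(v\in L^2(\pi),\ s=\zeta^{-1/\delta},\ \operatorname{Re}\zeta\ge\kappa). \tag{2.6}$$

The operator $s+L$ is then invertible for all these $\zeta$. Indeed it is invertible for real $\zeta$, and (2.6) makes the set of invertibility closed, as well as open, in the half-plane.

**THEOREM 2.** *Let $P,\tilde P$ be of type $\delta$, with return time tails $O(e^{-c\omega(n)})$ at $0$. Let $r\in L^2(\pi)$ and $\tilde r\in L^2(\tilde\pi)$, and suppose that*

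$$\int_0^\infty\omega'(t)^{1+\delta}dt=\infty. \tag{2.7}$$

*If $F(s)=[(s+L)^{-1}r](0)-[(s+\tilde L)^{-1}\tilde r](0)$ is $O(s^n)$ as $s\downarrow0$ for every $n$, then $F(s)=0$ for all $s>0$.*

**PROOF.** Replace $\omega$ by a small multiple, so that Theorem 1 applies to both matrices. This preserves (2.7). For $s>0$ the resolvents have norm at most $1/s$, so (2.4) gives their asymptotic expansions at the state $0$. By hypothesis the coefficients agree. Hence (2.4) and (2.6) give, on a common half-plane $\operatorname{Re}\zeta\ge\kappa$,

$$|F(\zeta^{-1/\delta})|\le C|\zeta|^mM_Ny^{-N},\qquad y=|\zeta|^{1/\delta}/A,\quad N\ge1 .$$

By (2.1), the left side is at most $C|\zeta|^mye^{-\varphi(y)}$ for large $|\zeta|$. So $G(\zeta)=F(\zeta^{-1/\delta})$ is bounded and analytic on the half-plane. By (2.2) and (2.7),

$$\int_{-\infty}^\infty\frac{\log|G(\kappa+it)|}{1+t^2}\,dt=-\infty .$$

A nonzero bounded analytic function on a half-plane has a finite logarithmic integral (see [11]). Thus $G=0$. Since $F$ is real analytic on $(0,\infty)$, it vanishes there. ∎

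The last step is the classical argument for Watson's uniqueness problem (Carleman [2]). It remains to find the type of a given matrix.

**DEFINITION 3.** $P$ is *one-dimensional* if $S$ is an interval of integers and there are an integer $D\ge1$ and $\eta>0$ such that:

(a) $P(x,y)=0$ for $|x-y|>D$;

(b) if $x,y\in S$ and $|x-y|=1$, some path from $x$ to $y$ has at most $D$ steps, each of probability at least $\eta$.

Chains with finitely many phases on each level are included by listing the states level by level, provided (a) and (b) hold.

**THEOREM 3.** *A one-dimensional matrix satisfies*

$$|\operatorname{Im}\langle Lv,v\rangle|\le C\,(\operatorname{Re}\langle Lv,v\rangle)^{1/2}\,\|Lv\|\qquad(v\in L^2(\pi)), \tag{2.8}$$

*and is of type $1/2$.*

**PROOF.** All constants depend only on $D$ and $\eta$.

*Step 1: two local estimates.* By (b), the ratios of $\pi$ at neighbouring states are bounded. Let $o_x(v)$ be the oscillation of $v$ on $S\cap[x-D,x+D]$. Put

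$$e_z(v)=\sum_yQ(y,z)|v(y)-v(z)|^2,\qquad\text{so that}\quad\sum_ze_z(v)=2\operatorname{Re}\langle Lv,v\rangle .$$

Joining neighbours by the paths in (b), we get, with $D'=D^2+D+1$,

$$\pi_x\,o_x(v)^2\le C\sum_{|z-x|<D'}e_z(v). \tag{2.9}$$

For bounded $v$, the invariance of $\pi$ gives

$$\sum_{z>x}\pi_zLv(z)=\sum_{y\le x<z}\{Q(y,z)v(z)-Q(z,y)v(y)\}.$$

The left side is unchanged when $v(x)$ is subtracted from $v$. Therefore

$$\Big|\sum_{z>x}\pi_zLv(z)\Big|\le C\pi_x\,o_x(v). \tag{2.10}$$

The same holds for $\hat L$, and for the sums over $z<x$.

*Step 2: the potential of a dipole.* Fix $x$ with $x,x+1\in S$. A positive multiple $w$ of the probability that the $\hat P$-chain hits $x+1$ before $x$ satisfies

$$\hat Lw=1_{x+1}/\pi_{x+1}-1_x/\pi_x. \tag{2.11}$$

It is real and bounded, and $\sum_ze_z(w)=2(w(x+1)-w(x))$. So (2.9) gives $\sum_ze_z(w)\le C/\pi_x$.

Let $E(y)=\sum_{z>y}e_z(w)$. If $z>y>x$, then $\hat Pw(z)=w(z)$, and so

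$$e_z(w)=-\pi_z\,\hat L[(w-w(y))^2](z).$$

By (2.10) and (2.9), for $y\in S$ with $y>x$,

$$E(y+D')\le E(y)\le C\pi_y\,o_y(w)^2\le C'\{E(y-D')-E(y+D')\}.$$

Thus $E(y+D')\le\frac{C'}{1+C'}E(y-D')$, as in the hole-filling argument for elliptic equations. We iterate this, argue in the same way to the left of $x$, and use (2.9) again. For some $q<1$ we obtain

$$o_y(w)\le Cq^{|x-y|}(\pi_x\pi_y)^{-1/2}\qquad(y\in S). \tag{2.12}$$

Let $z\ge y>x$, and stop the $\hat P$-chain from $z$ when it enters $(-\infty,y]$. This shows that $w(z)$ is an average of values of $w$ on $(y-D,y]$. So the closed convex hulls of $\{w(z):z\ge y\}$ are nested compact intervals of length at most $o_y(w)$. Choose $w^+$ in their intersection, and choose $w^-$ in the same way from the states $y\le x$. Define

$$K(x,y)=w(y)-w^+\quad(y>x),\qquad K(x,y)=w(y)-w^-\quad(y\le x).$$

Then $|K(x,y)|$ is bounded by the right side of (2.12). The number $\rho_x=w^+-w^-$ is real.

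*Step 3: proof of (2.8).* Since $L$ is bounded, we may assume that $v$ has finite support. Put $J(x)=\sum_{y>x}\pi_yLv(y)$. By (2.11) and $\pi(Lv)=0$,

$$v(x+1)-v(x)=\langle Lv,w\rangle=\rho_xJ(x)+R(x),\qquad R(x)=\sum_yK(x,y)\pi_yLv(y).$$

The bound on $K$ and Young's convolution inequality give $\sum\pi_x|R(x)|^2\le C\|Lv\|^2$. From (2.10) and (2.9) we have $\sum|J(x)|^2/\pi_x\le C\operatorname{Re}\langle Lv,v\rangle$. Summation by parts gives

$$\langle Lv,v\rangle=\sum_xJ(x)\overline{(v(x+1)-v(x))}=\sum_x\rho_x|J(x)|^2+\sum_xJ(x)\overline{R(x)} .$$

The first sum on the right is real. The Schwarz inequality for the second gives (2.8).

*Step 4: the type.* Let $s=\zeta^{-2}$ with $\operatorname{Re}\zeta\ge\kappa>2$. Suppose that $\|v\|=1$ and $\|(s+L)v\|<|\zeta|^{-3}$. Then $\|Lv\|\le2|\zeta|^{-2}$, so (2.8) gives $|\operatorname{Im}\langle Lv,v\rangle|\le C|\zeta|^{-3}$. Since $\operatorname{Re}\langle Lv,v\rangle\ge0$, we obtain

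$$\operatorname{Re}s<|\zeta|^{-3},\qquad|\operatorname{Im}s|\le(1+C)|\zeta|^{-3}.$$

If $|\operatorname{Im}\zeta|\le|\zeta|/2$, then $\operatorname{Re}s\ge|\zeta|^{-2}/2$, which contradicts the first inequality. Otherwise $|\operatorname{Im}s|\ge\kappa|\zeta|^{-3}$, which contradicts the second when $\kappa>1+C$. So (2.6) holds with $m=3$. ∎

**DEFINITION 4.** $P$ is *sectorial with angle* $\theta\in[0,\pi/2)$ if $|\operatorname{Im}\langle Lv,v\rangle|\le\tan\theta\,\operatorname{Re}\langle Lv,v\rangle$ for all $v\in L^2(\pi)$.

This is the sector condition of the theory of Dirichlet forms. The angle $0$ means that $P$ is reversible.

**THEOREM 4.** (a) *A sectorial matrix with angle $\theta$ is of type $\pi/(2\pi-2\theta)$.*

(b) *If the transition graph of $P$ has no simple directed cycle longer than $\ell$, where $\ell\ge2$, then $P$ is sectorial with angle $\pi/2-\pi/\ell$.*

**PROOF.** (a) Let $\delta=\pi/(2\pi-2\theta)$, $\operatorname{Re}\zeta\ge1$ and $s=\zeta^{-1/\delta}$. Then $|\arg s|\le\pi-\theta-1/|\zeta|$. For $\|v\|=1$ it follows that

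$$\|(s+L)v\|\ge|s+\langle Lv,v\rangle|\ge|s|\sin(1/|\zeta|).$$

(b) The number $Q(x,y)/\pi_0$ is the expected number of steps from $x$ to $y$ in an excursion from $0$. Every excursion splits into simple cycles. So $Q$ is a nonnegative combination of unit flows on cycles of length at most $\ell$. A cycle $x_1,\dots,x_m,x_{m+1}=x_1$ contributes

$$\sum_j(v(x_j)-v(x_{j+1}))\overline{v(x_j)}$$

to $\langle Lv,v\rangle$. By the discrete Fourier transform, this is a nonnegative combination of the numbers $1-e^{2\pi ik/m}$. They all lie in the stated sector. ∎

The relation between short cycles and the sector condition is known; see Mathieu [14].

## 3. Theorems

We now turn to MDP. Each state $i\in S$ has a compact metric action set $A(i)$. The reward $r(i,a)$ and the transition probabilities $p(j\mid i,a)$ are continuous in $a$. A policy $\sigma$ may be randomized and may depend on the history. The stationary policies form the compact set $\mathcal F=\prod_iA(i)$, and $P_f$ is the matrix of $f\in\mathcal F$. We write $r_t=r(X_t,A_t)$.

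**ASSUMPTION 1** (with rate $\omega$). Every $P_f$ is irreducible. There are $c>0$ and finite constants $C_i$ such that

$$\mathbb E_i^\sigma[\,1+r_t^2\,;\ \tau>t\,]\le C_ie^{-c\omega(t)}\qquad\text{for all }i,\sigma,t. \tag{3.1}$$

For bounded rewards, (3.1) concerns only the tail of $\tau$. In general it implies that each $P_f$ is positive recurrent, and that the reward of $f$ is square integrable for the invariant probability. Decomposing at the last visit to $0$, we also get $\sup_{\sigma,t}\mathbb E^\sigma_i|r_t|<\infty$.

For an interest rate $s>0$ put $\beta=1/(1+s)$ and

$$U^\sigma_s(i)=\mathbb E_i^\sigma\sum_{t\ge0}\beta^{t+1}r_t .$$

Thus $U_s^f$ is $(s+I-P_f)^{-1}$ applied to the reward of $f$.

**DEFINITION 5.** A policy $\sigma$ is *preferable* to $\sigma'$ if, for each $i$, there is $s_0>0$ such that $U_s^\sigma(i)\ge U_s^{\sigma'}(i)$ for $0<s<s_0$. It is *Blackwell optimal* if it is preferable to every policy. It is *$n$-discount optimal* if

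$$\liminf_{s\downarrow0}s^{-n}\{U^\sigma_s(i)-U_s^{\sigma'}(i)\}\ge0\qquad\text{for all }i,\sigma' .$$

As in [4], $s_0$ may depend on the state and on the competing policy.

For $f\in\mathcal F$, the increment of a policy improvement is

$$\Delta_s(i,a)=r(i,a)+\sum_jp(j\mid i,a)U^f_s(j)-(1+s)U_s^f(i).$$

The expectation $\mathbb E_i^\sigma|U^f_s(X_t)|$ is bounded in $t$, as one sees by switching from $\sigma$ to $f$ at time $t$. So a telescoping sum gives

$$U_s^\sigma(i)-U_s^f(i)=\mathbb E_i^\sigma\sum_{t\ge0}\beta^{t+1}\Delta_s(X_t,A_t). \tag{3.2}$$

In particular, if $g\in\mathcal F$ uses $a$ at $i$ and agrees with $f$ elsewhere, then

$$U_s^g(j)-U_s^f(j)=G_s(j,i)\Delta_s(i,a),\qquad G_s(j,i)=\sum_t\beta^{t+1}P_g^t(j,i). \tag{3.3}$$

Here $0<G_s(j,i)\le1/s$ and $G_s(i,i)\ge\beta$.

Let $(a,f)$ be the policy which uses $a$ first and $f$ afterwards. Put

$$R_n(i,a)=\big(\mathbb E_i^{(a,f)}+\mathbb E_i^f\big)\sum_{t<\tau}(1+t)^n(1+|r_t|).$$

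**LEMMA 1.** *Let Assumption 1 hold.*

(a) *As $s\downarrow0$ there are asymptotic expansions*

$$U_s^f(i)\sim\sum_{n\ge-1}u_n^f(i)s^n,\qquad\Delta_s(i,a)\sim\sum_{n\ge0}d_n(i,a)s^n .$$

*Each $u_n^f(i)$ is continuous in $f$, and each $d_n(i,a)$ is continuous in $a$. The function $\Delta_s$ extends smoothly to $0\le s\le1$, and $|\partial_s^n\Delta_s(i,a)|\le C(n)R_n(i,a)$ there.*

(b) *Fix $f,i,n$. For every finite set $K\subset S$, possibly empty,*

$$\varepsilon(K)=\sup_{\sigma,\ 0<s\le1}\ s\,\mathbb E_i^\sigma\sum_t\beta^{t+1}R_n(X_t,A_t)1\{X_t\notin K\}$$

*is finite, and $\varepsilon(K)\to0$ as $K\uparrow S$.*

**PROOF.** Dini's theorem on each action set and induction on $t$ give

$$\eta_t(K):=\sup_\sigma\mathbb P_i^\sigma(X_t\notin K)\to0\qquad(K\uparrow S). \tag{3.4}$$

(a) Put $Y^\sigma_s(i)=\mathbb E_i^\sigma\sum_{t<\tau}\beta^{t+1}r_t$ and $Z^\sigma_s(i)=\mathbb E_i^\sigma\sum_{t<\tau}\beta^{t+1}$. By (3.1), these series and all their derivatives converge uniformly in $\sigma$ and $s\in[0,1]$.

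For $\sigma=(a,f)$, the term of index $t$ is continuous in $(a,f)$. Indeed, paths which stay in a finite set $K$ up to time $t$ give a finite sum of continuous functions. The other paths contribute uniformly little, by (3.1), (3.4) and the Schwarz inequality.

Let $q_s=Y_s^f(0)/Z_s^f(0)$, whose denominator is at least $1/2$. Since $\mathbb E_i^\sigma\beta^\tau=1-sZ^\sigma_s(i)$, decomposition at $\tau$ gives

$$U_s^f(i)=Y_s^f(i)+\{1/s-Z_s^f(i)\}q_s,$$

$$\beta\Delta_s(i,a)=Y_s^{(a,f)}(i)-Y_s^f(i)-q_s\{Z_s^{(a,f)}(i)-Z_s^f(i)\}.$$

All assertions of (a) follow from these formulas.

(b) Apply (3.1) and the Schwarz inequality to the two policies which switch from $\sigma$ to $f$ at times $t$ and $t+1$. This gives

$$\mathbb E_i^\sigma[R_n(X_t,A_t);\ \tau>t,\ X_t\notin K]\le C\,\eta_t(K)^{1/2}\sum_{m\ge t}(1+m)^ne^{-c\omega(m)/2}.$$

The sum over $t$ is finite, and it tends to $0$ by dominated convergence. This bounds the contribution of one excursion from $i$, and likewise from $0$, uniformly in the policy. At most one excursion starts at each time, and $s\sum_t\beta^{t+1}=1$. This proves (b). ∎

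We write $d(i,a)=(d_0(i,a),d_1(i,a),\dots)$ and use $\ge_l$ for the lexicographic order.

**THEOREM 5.** *Let Assumption 1 hold. Suppose that every $P_f$ is of type $\delta$, with the same $\delta$, and that (2.7) holds. For $f\in\mathcal F$ let $d$ be as above.*

(a) *If $g\in\mathcal F$ and $d(i,g(i))\ge_l0$ for every $i$, then $g$ is preferable to $f$.*

(b) *The following are equivalent:*

- (i) *$d(i,a)\le_l0$ for all $i$ and $a$;*
- (ii) *$f$ is Blackwell optimal;*
- (iii) *$f$ is $n$-discount optimal for every $n$.*

(c) *Some $f\in\mathcal F$ satisfies the conditions in* (b).

**PROOF.** We first show that

$$d(i,a)=0\quad\Longrightarrow\quad\Delta_s(i,a)=0\ \text{ for all }s>0. \tag{3.5}$$

Take $g$ as in (3.3). Then $U_s^g(0)-U^f_s(0)=O(s^n)$ for every $n$. This difference vanishes by Theorem 2, and $G_s(0,i)>0$ gives (3.5). The rest follows the lexicographic method of [4] and [9], with (3.5) in place of convergence of the series.

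(i) ⇒ (ii). Fix $\sigma$ and an initial state $i$. If $d(X_t,A_t)=0$ almost surely for every $t$, then $U_s^\sigma(i)=U_s^f(i)$ by (3.2) and (3.5).

Otherwise let $k$ be the least index such that $d_k(X_{t_0},A_{t_0})\ne0$ with positive probability for some $t_0$. Almost surely all the actions used belong to the compact sets

$$B(j)=\{a\in A(j):d_n(j,a)=0\text{ for }n<k\}.$$

On $B(j)$ we have $d_k\le0$, and $d_{k+1}\le0$ wherever $d_k=0$. Given $\epsilon>0$ and a finite $K$, compactness gives $M\ge0$ such that $d_{k+1}\le\epsilon-Md_k$ on $B(j)$ for all $j\in K$. By Taylor's formula and Lemma 1(a), on every $B(j)$,

$$s^{-k}\Delta_s\le(1-Ms)d_k+s\epsilon+CsR_{k+2}1\{j\notin K\}+Cs^2R_{k+2},$$

where $C$ is independent of $K$ and $\epsilon$. Substituting in (3.2) and using Lemma 1(b), we get

$$\limsup_{s\downarrow0}s^{-k}\{U_s^\sigma(i)-U_s^f(i)\}\le\mathbb E_i^\sigma d_k(X_{t_0},A_{t_0})+\epsilon+C\varepsilon(K).$$

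The right side is negative for small $\epsilon$ and large $K$.

(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose that the first nonzero entry $d_k(i,a)$ is positive. Then (3.3) at $j=i$ shows that $f$ is not $k$-discount optimal.

For (a), apply (i) ⇒ (ii) to the model with action sets $\{f(i),g(i)\}$ and reward $-r$.

For (c), choose $c_{n,i}>0$ with $\sum_ic_{n,i}\max_f|u_n^f(i)|<\infty$. Put $\mathcal F_{-2}=\mathcal F$. Let $\mathcal F_n$ be the set of maximizers on $\mathcal F_{n-1}$ of the continuous function $\sum_ic_{n,i}u^f_n(i)$. These nested nonempty compact sets have a common point $f$.

Suppose that $d(i,a)>_l0$, and take $g$ as in (3.3). Then $U^g_s\ge U_s^f$ for small $s$, and the two expansions differ at $i$. At the least $n$ with $u_n^g\ne u_n^f$ we have $g\in\mathcal F_{n-1}$ and $u_n^g\ge u_n^f$. This contradicts $f\in\mathcal F_n$. ∎

The next notion describes how Theorem 5 fails.

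**DEFINITION 6.** A model satisfying Assumption 1 is *oscillating* if:

- its rewards are bounded;
- only the state $0$ offers a choice, and this is between two actions;
- for its two stationary policies $f,g$, the difference $U_s^f(0)-U_s^g(0)$ is $O(s^n)$ for every $n$ and takes both signs in every interval $(0,s_0)$.

**LEMMA 2.** *In an oscillating model both stationary policies are $n$-discount optimal for every $n$, and no policy is Blackwell optimal.*

**PROOF.** Suppose that $U_s^f(0)\ge U_s^g(0)$. Then $\Delta_s\le0$ by (3.3), so $f$ is optimal at the rate $s$ by (3.2). If the inequality is strict, then $\Delta_s(0,g(0))<0$. In that case a policy which is optimal from $0$ must begin with $f(0)$ almost surely. The same holds with $f$ and $g$ interchanged. A Blackwell optimal policy would therefore have to begin with each action almost surely, which is impossible.

At every $s$ one of $f,g$ is optimal, and $|U^f_s(i)-U_s^g(i)|\le|U_s^f(0)-U_s^g(0)|$. This proves the first assertion. ∎

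## 4. Policy improvements and Blackwell optimality of MDP

A model is called one-dimensional, reversible, or sectorial with angle $\theta$ if every $P_f$ has that property. The constants of Definition 3 may depend on $f$.

### 4.1. One-dimensional case

**THEOREM 6.** *Let $\omega$ be a rate.*

(a) *If $\int_0^\infty\omega'(t)^{3/2}dt=\infty$, the conclusions of Theorem 5 hold in every one-dimensional model satisfying Assumption 1 with rate $\omega$.*

(b) *If the integral is finite, there is an oscillating one-dimensional model satisfying Assumption 1 with rate $\omega$. It can be chosen as a controlled birth and death chain on $\mathbb Z$ with reward $1_0$.*

**PROOF.** Part (a) follows from Theorems 3 and 5. For (b) we adapt Krein's construction of indeterminate moment problems (see [11]). We then use the correspondence of Karlin and McGregor [10] between measures and birth and death chains.

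*Step 1: two measures.* By (2.2), $\int_{\mathbb R}\varphi(1+y^2)(1+y^2)^{-1}dy<\infty$. For $\operatorname{Re}\zeta>0$ define

$$\Phi(\zeta)=\frac{e^{-\zeta}\sin(\log\zeta)}{(1+\zeta)^4}\exp\left\{-\frac1\pi\int_{\mathbb R}\frac{\zeta\,\varphi(1+y^2)}{\zeta^2+y^2}\,dy\right\}.$$

The last factor is bounded by $1$, is positive on the positive axis, and has boundary modulus $e^{-\varphi(1+y^2)}$. Also $|\sin(\log\zeta)|\le\cosh(\pi/2)<4\pi/5$. For $t>0$ put

$$w(t)=\frac{e^{-\varphi(1+t)}}{(1+t)^2},\qquad\chi(t)=-\frac1\pi\operatorname{Im}\Phi(i\sqrt t).$$

Then $|\chi|\le\frac45w$. Since $\Phi$ belongs to the Hardy space $H^2$, the integral $\frac1{2\pi}\int\Phi(iy)(z-iy)^{-1}dy$ equals $\Phi(z)$ for $z>0$ and $0$ for $z<0$. Adding these formulas at $z=\pm\sqrt u$ gives

$$\int_0^\infty\frac{\chi(t)}{t+u}\,dt=\Phi(\sqrt u)\qquad(u>0). \tag{4.1}$$

Multiplying by $u$ and letting $u\to\infty$, we get $\int\chi=0$. So $(w\pm\chi)/\int w$ are probability densities. Let $m_\pm$ be the corresponding laws of $\lambda=t/(1+t)$. Both have positive densities almost everywhere on $[0,1]$.

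*Step 2: two chains.* Let $m$ be either law. Put $b=\int(1-\lambda)\,dm$ and $dm'=(1-\lambda)\,dm/b$. Let $p_1=1,p_2,\dots$ be the orthonormal polynomials of $m'$, with positive leading coefficients. The matrix $J(x,y)=\int\lambda p_xp_y\,dm'$ is nonnegative and tridiagonal, with positive entries next to the diagonal. The numbers

$$v_x=\int p_x\,dm=b\sum_{n\ge0}J^n(x,1)$$

are positive, and satisfy $v_1=1$ and $Jv=v-b1_1$. Hence

$$P(x,y)=J(x,y)v_y/v_x\quad(x,y\ge1),\qquad P(1,0)=b$$

are the transition probabilities of a birth and death chain. Its passage time $\xi$ from $1$ to $0$ has the law

$$\mathbb P(\xi=n)=bJ^{n-1}(1,1)=\int(1-\lambda)\lambda^{n-1}dm. \tag{4.2}$$

Rakhmanov's theorem [15] states that $J(x,x+1)\to1/4$ when the measure is supported on $[0,1]$ and has an almost everywhere positive density. Since $P(x,x+1)P(x+1,x)=J(x,x+1)^2$, the probabilities of all steps to neighbours are bounded below.

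By the definition of $\varphi$,

$$\mathbb P(\xi>n)\le C\int_0^\infty e^{-n/(1+t)-\varphi(1+t)}\frac{dt}{(1+t)^2}\le Ce^{-\omega(n)} .$$

Every $x\ge1$ can be reached from $1$ without visiting $0$. So the same bound holds from $x$, with a constant depending on $x$.

*Step 3: the model.* Put the chain of $m_+$ on the positive integers, and the reflected chain of $m_-$ on the negative integers. At $0$, the action $a\in\{1/4,3/4\}$ leads to $1$ with probability $a$ and to $-1$ otherwise. The reward is $1_0$. This model is one-dimensional and satisfies Assumption 1.

With $T_\pm=\mathbb E\beta^{\xi_\pm}$, its stationary policies have

$$U_s^a(0)=\{1+s-aT_+-(1-a)T_-\}^{-1}.$$

Put $u=1/(1-\beta)$. By (4.1) and (4.2),

$$T_+-T_-=2\beta u\,\Phi(\sqrt u)\Big/\!\int w .$$

This is $O(s^n)$ for every $n$, and it changes sign infinitely often as $s\downarrow0$. The expression in braces is at least $s$. So the model is oscillating. ∎

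For $\omega_\gamma$ the condition in (a) is $\gamma\ge1/3$. For a rate which is $t^{1/3}(\log t)^{-\alpha}$ plus a constant at large $t$, it is $\alpha\le2/3$.

**COROLLARY 1.** *Let $S=\{0,1,\dots\}$. Suppose that, uniformly over states and actions, the jumps are bounded, $p(y\mid x,a)\ge\eta>0$ for $|x-y|=1$, and $|r(x,a)|$ is bounded by a polynomial in $x$. Suppose that for some $b>0$,*

$$\sum_y(y-x)p(y\mid x,a)\le-b/\sqrt x\qquad\text{for all large $x$ and all $a$}.$$

*Then the conclusions of Theorem 5 hold. In particular, a stationary Blackwell optimal policy exists.*

**PROOF.** We verify (3.1) for $\omega_{1/3}$ by a standard drift argument (compare [7]). Put $V_t=X_t^{3/2}+bt$. For a large $x_0\ge1$ and $X_t=x>x_0$, the increment $\Gamma=V_{t+1}-V_t$ has conditional mean at most $-b/4$, and $|\Gamma|\le C\sqrt x$. By concavity,

$$\kappa V_{t+1}^{1/3}\le\kappa V_t^{1/3}+z\Gamma,\qquad z=\tfrac13\kappa V_t^{-2/3}\le\kappa/x .$$

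For small $\kappa>0$, the conditional mean of $e^{z\Gamma}$ is at most $1-zb/4+z^2C^2x\le1$. So $\exp(\kappa V_t^{1/3})$ is a supermartingale until the process enters $K=\{0,\dots,x_0\}$. The first time $\xi\ge1$ at which it is in $K$ therefore satisfies $\sup_\sigma\mathbb E_x^\sigma\exp(c\xi^{1/3})<\infty$, with $c$ independent of $x$.

Write $\tau=\xi_1+\dots+\xi_N$, where the $\xi_j$ are the successive passage times to $K$. From $K$, the state $0$ is visited within the next $x_0+2$ steps with probability at least $\eta^{x_0+2}$. So $N$ has a geometric tail, uniformly in $\sigma$. By subadditivity and the Schwarz inequality,

$$\mathbb E\,e^{\epsilon\tau^{1/3}}\le\sum_n\mathbb P(N=n)^{1/2}\Big(\mathbb E\prod_{j\le n}e^{2\epsilon\xi_j^{1/3}}\Big)^{1/2}.$$

By Jensen's inequality, each factor with $j\ge2$ has conditional mean at most $C^{2\epsilon/c}$. So the sum is bounded uniformly in $\sigma$ when $\epsilon$ is small. Finally $|r_t|$ grows at most polynomially in $t$, because the jumps are bounded. Thus (3.1) holds, and Theorem 6(a) applies. ∎

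The Laurent series can diverge in this situation. Take $P(0,1)=1$, $P(x,x\pm1)=\frac12\mp\frac1{4\sqrt x}$ for $x\ge1$, and $r=1_0$. The symmetrized matrix is a Jacobi matrix with zero diagonal and off-diagonal entries tending to $1/2$. By Weyl's theorem, its spectral measure $m$ at $0$ has support $[-1,1]$. Hence

$$|u_n(0)|=\int_{\lambda<1}(1-\lambda)^{-n-1}dm$$

grows faster than every geometric sequence.

The sharpness in Theorem 6 concerns the tail of $\tau$. We do not claim that the drift exponent in Corollary 1 is best possible.

### 4.2. Reversible case

Here the state space and the jumps are unrestricted.

**THEOREM 7.** *Let $\omega$ be a rate. If $\int_0^\infty\omega'(t)^{3/2}dt=\infty$, the conclusions of Theorem 5 hold in every reversible model satisfying Assumption 1 with rate $\omega$. Otherwise some such model is oscillating.*

**PROOF.** A reversible matrix is of type $1/2$ by Theorem 4(a), so Theorem 5 applies. The model of Theorem 6(b) is reversible. ∎

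### 4.3. Sectorial case

**THEOREM 8.** *Let $0\le\theta<\pi/2$ and $0<\gamma<1$. If*

$$\gamma\ge\frac{\pi}{3\pi-2\theta}, \tag{4.3}$$

*the conclusions of Theorem 5 hold in every sectorial model with angle $\theta$ satisfying Assumption 1 with rate $\omega_\gamma$. Otherwise some such model is oscillating.*

**PROOF.** For $\omega_\gamma$ and $\delta=\pi/(2\pi-2\theta)$, condition (2.7) is exactly (4.3). The first assertion follows from Theorems 4(a) and 5.

Suppose that (4.3) fails, that is, $\gamma/(1-\gamma)<\delta$. By Theorem 7 we may assume $\theta>0$. We shall attach infinitely many slow cycles to the state $0$.

*Step 1: one cycle.* Choose $\ell\ge3$ and $b\in(1/2,1]$ with $\tan\theta=(2b-1)\cot(\pi/\ell)$. Let $W$ be the walk on $\mathbb Z/\ell\mathbb Z$ which moves forward with probability $b$ and backward otherwise. The matrix $I-W$ is normal. Its eigenvalues $\lambda_j$ lie in the sector of angle $\theta$, and one of them, $\lambda_*$, has argument $\theta$.

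Let $\Lambda$ be $I-W$ with a small $\eta\in(0,1)$ added to the entry $(0,0)$. By Rouché's theorem, the equation

$$1+\frac\eta\ell\sum_j\frac1{\lambda_j-\lambda}=0$$

has a root $\lambda$ which tends to $\lambda_*$ as $\eta\to0$. The vector $(I-W-\lambda)^{-1}1_0$ is an eigenvector of $\Lambda$ for $\lambda$, and its entry at $0$ is $-1/\eta$. Normalize it to a vector $v$ with $v(0)=1$. Put $\theta'=\arg\lambda$. We fix $\eta$ so small that $0<\theta'<\pi/2$ and that we can choose $\nu$ with

$$\frac\gamma{1-\gamma}<\nu<\frac\pi{2\pi-2\theta'}. \tag{4.4}$$

*Step 2: a meromorphic function.* Put $\epsilon_k=\frac12k^{-1/\nu}$ and

$$\Psi(u)=\prod_{k\ge1}\frac{1-2^{-k}u}{(1+\epsilon_k\lambda u)(1+\epsilon_k\bar\lambda u)} .$$

Its poles $u_k=-1/(\epsilon_k\lambda)$ and $\bar u_k$ are simple and uniformly separated. We use the classical estimate (see [13])

$$\sum_{k\ge1}\log|1+zk^{-1/\nu}|=\frac{\pi|z|^\nu\cos(\nu\arg z)}{\sin\pi\nu}+o(|z|^\nu). \tag{4.5}$$

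It holds uniformly for $|\arg z|\le\pi$, as long as $z$ keeps a fixed positive distance from the points $-k^{1/\nu}$. It follows by comparing the sum with $\int_0^\infty\log|1+zt^{-1/\nu}|\,dt$, whose integrand has at most two intervals of monotonicity.

Apply (4.5) to both factors of the denominator, and put $\alpha=|\arg u|$. The sum of the two cosines is

$$2\cos\nu\theta'\,\cos\nu\alpha\quad(\alpha\le\pi-\theta'),\qquad 2\cos\nu(\pi-\theta')\,\cos\nu(\pi-\alpha)\quad(\alpha\ge\pi-\theta').$$

By (4.4) it is bounded below by a positive constant. The modulus of the numerator is at most $\exp O(\log^2|u|)$. Hence

$$|\Psi(u)|\le Ce^{-c|u|^\nu} \tag{4.6}$$

outside discs of a small fixed radius about the poles.

Integrating around these discs, we see that the residue $\rho_k$ at $u_k$ satisfies $|\rho_k|\le Ce^{-c_1k}$ for some $c_1>0$. Cauchy's formula on large circles avoiding the discs gives

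$$\Psi(u)=\sum_k2\operatorname{Re}\frac{\rho_k}{u-u_k}\qquad(u>0). \tag{4.7}$$

*Step 3: the model.* The states are $0$ and the pairs $(k,j)$ with $k\ge1$ and $j\in\mathbb Z/\ell\mathbb Z$. Inside the $k$-th cycle the transition matrix is $I-\epsilon_k\Lambda$. The missing probability $\epsilon_k\eta$ at $(k,0)$ leads to $0$. Let $(w_k)$ be the probability vector proportional to $e^{-c_1k}$. At $0$, the action $a\in\{1/2,1\}$ leads to $(k,0)$ with probability $aw_k$, and stays at $0$ with probability $1-a$. The rewards are

$$r(0)=0,\qquad r(k,j)=2\operatorname{Re}\{\epsilon_k\lambda\rho_kv(j)\}/w_k ,$$

and they are bounded.

The matrix $I-\Lambda/2$ is nonnegative and irreducible, with Perron root less than $1$. Using its Perron vector, we see that the time spent in the $k$-th cycle has tail at most $Ce^{-c\epsilon_kn}$. So under every policy

$$\mathbb P_0(\tau>n)\le C\sum_ke^{-c_1k-c\epsilon_kn}\le C\exp(-cn^{\nu/(1+\nu)}).$$

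Since $\nu/(1+\nu)>\gamma$, Assumption 1 holds with rate $\omega_\gamma$.

Under either stationary policy, the two flows between $0$ and $(k,0)$ are equal, because these are the only edges joining the cycle to the other states. The invariant probability is therefore constant on each cycle. Thus $\langle Lh,h\rangle$ is a sum of nonnegative terms from these edges and positive multiples of quadratic forms of $I-W$. So the model is sectorial with angle $\theta$.

The discounted reward of one visit to a cycle, averaged with the weights $w_k$, is by (4.7)

$$Y(s)=\sum_k2\operatorname{Re}\frac{\epsilon_k\lambda\rho_k}{s+\epsilon_k\lambda}=\frac1s\Psi\Big(\frac1s\Big).$$

Let $T(s)<1$ be the averaged discount factor of such a visit. Then

$$U_s^a(0)=\frac{Y(s)}{s/a+1-T(s)} .$$

Hence $U_s^1(0)-U_s^{1/2}(0)$ has the sign of $\Psi(1/s)$, which changes at every $s=2^{-k}$. By (4.6) the difference is $O(s^n)$ for every $n$. So the model is oscillating. ∎

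### 4.4. Short cycle case

In the last case the structural hypothesis can be read from the transition graph alone.

**THEOREM 9.** *Let $\ell\ge2$ and $0<\gamma<1$. Consider the models which satisfy Assumption 1 with rate $\omega_\gamma$, and in which no $P_f$ has a simple directed cycle longer than $\ell$. All of them have a Blackwell optimal policy if and only if*

$$\gamma\ge\frac{\ell}{2\ell+2}.$$

*In that case all the conclusions of Theorem 5 hold.*

**PROOF.** For $\theta=\pi/2-\pi/\ell$, the right side of (4.3) is $\ell/(2\ell+2)$. Sufficiency follows from Theorems 4(b) and 8.

For necessity when $\ell\ge3$, take $b=1$ in the proof of Theorem 8. The simple cycles of that model have length $1$, $2$ or $\ell$. When $\ell=2$, take the model of Theorem 6(b). By Lemma 2, neither model has a Blackwell optimal policy. ∎

Letting $\ell\to\infty$, we obtain an oscillating model for every $\gamma<1/2$. So the structural hypotheses of Theorems 6–9 cannot be omitted.
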